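# ON STORAGE AND COEFFICIENT CONTRAST IN THREE-DIMENSIONAL SPARSE MATRIX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative methods are used for elliptic difference equations largely because they need little storage. We determine how little is possible for the seven-point equations in a cube of $N$ mesh points, with coefficients varying arbitrarily between $1$ and $\chi\le N^{O(1)}$. The data may be reread, the solution is written out, and only working storage is counted.

For every $\delta>0$, a randomized preconditioned iteration reaches any fixed polynomial accuracy, in exact arithmetic, with $N^{1+\delta}$ operations and $\min(\chi,N^{2/3})\,N^{\delta}$ stored numbers. Conversely, for suitable coefficients and accuracy $N^{-3}$, work times storage is at least of order $N\min(\chi,N^{2/3})^{1-\delta}$. This holds for all methods that are linear in the right-hand side, and for arbitrary methods if storage is counted in bits. For linear methods, the worst-case storage needed for almost linear work is therefore the contrast itself, until this reaches the size of a mesh plane. Exact linear methods need essentially a mesh plane for almost all coefficients.

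## CONTENTS

1. INTRODUCTION
2. THE DIFFERENCE EQUATIONS AND THEIR DEMAND FOR STORAGE
3. PRECONDITIONING WITH AUXILIARY NODES
4. AUXILIARY NODES FOR THE ELLIPTIC PROBLEM
5. ITERATION WITHOUT STORED VECTORS
6. A PROBLEM WITH DISCONTINUOUS COEFFICIENTS
7. LOWER BOUNDS FOR ITERATIVE AND DIRECT METHODS

REFERENCES

## 1. INTRODUCTION

When a large system $Au=f$ comes from a partial differential equation, storage may limit the size of the mesh before computing time does. This was the starting point of Axelsson's report [1]. Elimination fills the matrix, whereas an iteration can regenerate the matrix entries when they are wanted and keep only a few vectors. His conjugate gradient algorithm keeps four. He also stressed that discontinuous material constants are the usual case in practice, and his bound for the SSOR condition number rises from $O(h^{-1})$ to $O(h^{-3/2})$ in their presence.

These observations lead to a question about the equations rather than about a particular method. How much storage does a fast solution require, and does the answer depend on the material constants?

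We answer this question in three dimensions, up to arbitrarily small powers of $N$ and in the models of computation specified in Section 2. Let $\chi$ be the ratio of the largest to the smallest coefficient. Nothing is assumed about the number or shape of the interfaces. Then the storage needed in the worst case for almost linear work is
$$\min(\chi,\;h^{-2}).$$

The first power of $\chi$ has a simple explanation. Under a unit potential difference, a subdomain of side $H$ carries a current of order at most $\chi H$. In three dimensions, a single curve crossing the subdomain already has capacity about $H$, up to logarithms, even in the poorest material. About $\chi$ streamlines can therefore represent the whole current. We attach one auxiliary unknown to each of them. The resulting coarse problem is a sparse network with essentially the same contrast, so the step can be repeated.

For the lower bound we use the well-conducting material to build wires. They remain insulated over lengths of about $\sqrt\chi$, and about $\chi$ of them can be permuted at will within that distance.

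## 2. THE DIFFERENCE EQUATIONS AND THEIR DEMAND FOR STORAGE

Consider the Dirichlet problem for $-\sum_{i=1}^3\partial_i(a_i\partial_i u)+qu$. Let $\Omega$ be any subset of $\{1,\dots,n\}^3$, and put $N=n^3$. After scaling, the seven-point matrix is given by
$$(Au,u)=\sum_{xy}a_{xy}(u_x-u_y)^2+\sum_{x\in\Omega}q_xu_x^2,\qquad 1\le a_{xy}\le\chi,\quad 0\le q_x\le\chi. \tag{1}$$
The first sum is over the lattice edges, and $u=0$ outside $\Omega$. Put
$$\mu=\min(\chi,n^2).$$

An algorithm may read any coefficient, any component of $f$, and whether a point belongs to $\Omega$, as often as it likes. It writes each component of its result $\tilde u$ once, in any order, and cannot read it back. Everything else counts as storage. It has *accuracy* $\varepsilon$ if $\|\tilde u-u\|_2\le\varepsilon\|u\|_2$. We write $T$ for the number of steps and $S$ for the storage.

**Theorem 1.** *Fix $\delta>0$ and $b\ge1$. There is a randomized algorithm, in exact real arithmetic, with the following property. For all sufficiently large $n$, all $\chi\le N^b$ and every matrix (1), it uses*
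$$T\le N^{1+\delta}\ \text{operations}\qquad\text{and}\qquad S\le\mu N^{\delta}\ \text{stored numbers},$$
*including the construction of the preconditioner. With probability at least $1-1/N$, it has accuracy $N^{-b}$ for all $f$.*

For the converse we fix $A$ and admit two kinds of programs. Both may depend on $A$ in any way, free of charge.

- A *linear program* has $S$ real registers, initially zero, and a fixed list of instructions. An instruction loads a component of $f$, forms a linear combination of two registers, or writes a register as a component of $\tilde u$. The program must be accurate for all $f$.
- A *bit program* is any adaptive, possibly randomized, program whose state has $S\ge\log_2N$ bits. In one step it reads or writes at most one component. For every $f\in\{0,1\}^N$ it must be accurate with probability at least $1/2$.

Once $A$ and the random numbers are fixed, the algorithm of Theorem 1 is a linear program. So are elimination and transform methods. Nonlinear methods such as conjugate gradients, run in finite precision, are bit programs.

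**Theorem 2.** *For every $\delta>0$ there is $c>0$ such that the following hold for all $n$, with $\Omega$ the whole cube and $q=0$.*

*(a) For every $\chi\ge1$ there is a matrix (1) for which every linear program and every bit program of accuracy $N^{-3}$ satisfies $TS\ge cN\mu^{1-\delta}$.*

*(b) For every $\chi>1$ and Lebesgue almost every choice of the $a_{xy}$ in $[1,\chi]$, every exact linear program satisfies $TS\ge cN^{5/3-\delta}$.*

Thus, for $\chi=N^\alpha$ and accuracy $N^{-3}$, the critical storage exponent for linear programs with almost linear work is exactly $\min(\alpha,2/3)$.

Attempts to save storage have a long history. George [2] reduced fill-in by nested dissection, and Eisenstat, Schultz and Sherman [3] discarded and recomputed parts of the factors. In 1977 Brandt [4] proposed segmental refinement, in which fine grids are regenerated patch by patch. It aims at discretization accuracy with polylogarithmic storage, and Adams et al. [5] studied it for the Poisson equation. The recomputation in Section 5 goes back to this idea. More recently, Bauer et al. [6] gave a multigrid method using $O(N)$ bits. These works do not determine the dependence on the contrast, which is our subject.

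For arbitrary coefficients, the solvers originating with Spielman and Teng [7] take nearly linear time but store at least $N$ numbers. Doron, Le Gall and Ta-Shma [8] use logarithmic storage, with only a polynomial bound on the time.

The local dimension of an elliptic problem has also been studied. The argument of Bebendorf and Hackbusch [9] gives $\chi^{3/2}$ functions per subdomain in three dimensions, apart from logarithms. Li and Wang [10] count solutions of polynomial growth in terms of the ellipticity ratio. Spectral coarse spaces (see Galvis and Efendiev [11]) find suitable functions from local eigenproblems. A dimension count alone would not suffice for us, since even one dense matrix of order $\chi$ is too large to store.

Auxiliary nodes were used for preconditioning by Gremban, Miller and Zagha [12], and our sampling follows the principle of Spielman and Srivastava [13]. The counting in Section 7 is the method of Tompa [14], Borodin and Cook [15] and Abrahamson [16]. The realization of expanding graphs by wires in space is due to Kolmogorov and Barzdin [17]. To our knowledge, the streamline coarsening and the resulting sharp dependence of storage on contrast are new.

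## 3. PRECONDITIONING WITH AUXILIARY NODES

Fix an integer $\ell\ge2/\delta$, and let $M$ be the least power of two with $M^{\ell+1}\ge n$. We assume $M\ge8$. We enlarge the cube to side $M^{\ell+1}$ and add the equation $u_x=0$ at each of its points outside $\Omega$. Call the resulting matrix $A_0$.

In Sections 3–5, $C$ denotes a constant depending only on $\ell$ and $b$, and $\Lambda$ denotes a quantity $(\log N)^C$. Both may change from one occurrence to the next, and both can be specified in advance. This convention is legitimate in inductions over the levels, because $\ell$ is fixed. A symmetric matrix and its quadratic form have the same name, and $X\approx Y$ means $\Lambda^{-1}Y\le X\le\Lambda Y$.

A *network* is a form
$$\sum w_{xy}(u_x-u_y)^2+\sum q_xu_x^2$$
with non-negative edge weights $w_{xy}$ and ground weights $q_x$. We use three known results. For sizes at most $N^C$, each holds with probability at least $1-N^{-3}$. The first two are applied to connected components, with the ground as an extra node.

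**(A)** For a positive definite network with $m$ nodes and edges, one can construct in $m\Lambda$ operations a symmetric operator that is within a factor 2 of its inverse. It can be applied in $m\Lambda$ operations (Kyng and Sachdeva [18]).

**(B)** For a network with $m$ nodes and edges and a set of $k$ nodes, one can construct in $m\Lambda$ operations a network on this set with $k\Lambda$ edges that is within a factor 2 of the Schur complement (Durfee et al. [19]).

**(C)** If $X$ is a sum of independent random forms, each between $0$ and a fixed form $\Psi$, then
$$X\le2\,\mathbb EX+\Lambda\Psi,\qquad \mathbb EX\le2X+\Lambda\Psi .$$
This is the matrix Chernoff inequality (Tropp [20]), applied after adding $C\log N$ copies of $\Psi$ to the sum.

Put $H_j=M^j$, and divide the cube into *$j$-cells* of side $H_j$. Distances between $j$-cells are measured in the maximum norm, in units of $H_j$. For a cell $c$, let $c[k]$ be the union of the cells of the same size at distance at most $k$ from it.

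We shall construct networks $A_j$ on node sets $V_j$, for $j=0,\dots,\ell$. Every node of $V_j$ is assigned to a $j$-cell, and a cell may hold many nodes. For a region $U$, the form $A_j^U$ consists of the terms of $A_j$ whose nodes all lie in $U$. The networks will have the following property.

**(P)** Edges join cells at distance at most 4. The nodes of a $j$-cell and their incident edges number at most $s_j$, and these edges have total weight at most $W_j$. Moreover $s_j,W_j\le N^C$ and $A_j\ge N^{-C}I$.

This holds for $j=0$, with $s_0=7$ and $W_0=6\chi$.

Let $A_j$ be given, with $j<\ell$, and let $c$ be a $(j+1)$-cell. A *cut-off* for $c$ is a function $\varphi_c:V_j\to[0,1]$ that equals 1 in $c$ and vanishes more than $M/2$ $j$-cells away from $c$. Any edge on which it is not identically zero lies in $c[1]$. Put
$$\Gamma_c(u)=\sum_{xy}w_{xy}\,(\varphi_c(x)-\varphi_c(y))^2(u_x^2+u_y^2).$$

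A *hub* $h$ of $c$ consists of a new unknown $z_h$, a conductance $g_h>0$, and a finite sequence $\gamma_h$ of nodes in $c[1]$. Writing $\langle\cdot\rangle_\gamma$ for the average over a sequence, put
$$J_c(u,z)=\sum_{h\text{ of }c}g_h\langle(u-z_h)^2\rangle_{\gamma_h},\qquad D_c(u)=J_c(u,0),\qquad R_c(u)=\min_zJ_c(u,z).$$
Thus $R_c$ is the sum of the variances of $u$ over the $\gamma_h$, weighted by the $g_h$.

Assume that every $c$ has a cut-off and hubs such that, for all $u$,

i) $R_c(u)\le\Lambda A_j^{c[2]}(u)$;

ii) $\Gamma_c(u)\le\Lambda\,[A_j^{c[2]}(u)+D_c(u)]$;

iii) $c$ has at most $\nu$ hubs, each has $g_h\ge1/\Lambda$, and their total conductance is at most $g_*$, where $\nu,g_*\le N^C$.

These conditions are verified in Section 4. Here we derive a preconditioner from them.

### The coarse network

Let $V_{j+1}$ be the set of hubs, each assigned to its own cell. Write
$$A_j(u)+\sum_cJ_c(u,z)=(Ku,u)-2(Bz,u)+(Gz,z), \tag{2}$$
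where $K=A_j+\sum_cD_c$ and $G=\operatorname{diag}(g_h)$. Let $Q=G-B^TK^{-1}B$ be the minimum of (2) over $u$. Its local counterpart is
$$Q_c(z)=\min_u\Big[A_j^{c[4]}(u)+\sum_{c'\subset c[2]}J_{c'}(u,z)\Big].$$
We claim that
$$Q\approx\sum_cQ_c. \tag{3}$$

Bounded overlap gives $\sum_cQ_c\le9^3Q$. For the reverse inequality, put $\psi_c=\varphi_c/\sum_{c'}\varphi_{c'}$. The denominator is at least 1. On an edge $xy$ with $x\in c_0$, only the cut-offs of the at most 27 cells in $c_0[1]$ can be non-zero. Hence
$$\sum_c(\psi_c(x)-\psi_c(y))^2\le C\sum_c(\varphi_c(x)-\varphi_c(y))^2. \tag{4}$$

Let $u^c$ attain the minimum in $Q_c(z)$, and insert $u=\sum_c\psi_cu^c$ in (2). If $\psi_c$ is non-zero at a node of a hub of $c'$, then $c'\subset c[2]$. By convexity, the ground terms and the hub terms therefore total at most $\sum_cQ_c(z)$. On an edge as above,
$$u_x-u_y=\sum_c\psi_c(x)(u^c_x-u^c_y)+\sum_c(\psi_c(x)-\psi_c(y))(u_y^c-u_y^{c_0}).$$
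The first sum is again handled by convexity. By (4), the second contributes at most
$$C\sum_{c_0}\ \sum_{c,c'\subset c_0[1]}\Gamma_{c'}(u^c-u^{c_0}).$$
Here $c'\subset c[2]\cap c_0[2]$ and $c'[2]\subset c[4]\cap c_0[4]$. Also
$$D_{c'}(u^c-u^{c_0})\le2J_{c'}(u^c,z)+2J_{c'}(u^{c_0},z).$$
By ii), each term is thus at most $\Lambda[Q_c(z)+Q_{c_0}(z)]$. This proves (3).

Let $\tilde Q_c$ be the sparse approximation of $Q_c$ given by (B), and define
$$A_{j+1}=\sum_c\tilde Q_c\approx Q .$$
Since $\tilde Q_c$ involves only hubs in $c[2]$, its edges have length at most 4. Taking $u=0$ shows that its diagonal entry at $h$ is at most $2g_h$. We may therefore take
$$s_{j+1}=\Lambda\nu,\qquad W_{j+1}=250\,g_*. \tag{5}$$
Finally, $z_h^2\le2\langle(u-z_h)^2\rangle_{\gamma_h}+2\|u\|_2^2$ and $\|u\|_2^2\le N^CA_j(u)$. Multiplying by $g_h$, summing, and minimizing over $u$, we obtain
$$G\le N^CQ. \tag{6}$$
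Thus $A_{j+1}$ has property (P).

### The preconditioning matrix

Minimizing (2) over $z$ gives $A_j+\sum_cR_c$, which is $\approx A_j$ by i). The formula for the inverse of a block matrix now yields
$$A_j^{-1}\approx K^{-1}+K^{-1}BQ^{-1}B^TK^{-1}. \tag{7}$$

We next replace $K^{-1}$ by a local process. Let $Y_c$ be the approximate inverse, given by (A), of the principal submatrix of $K$ on $c[1]$. Extend it by zero, and put $Y=\sum_cY_c$. By (4) and ii),
$$\sum_cK(\psi_cu)\le CK(u)+C\sum_c\Gamma_c(u)\le\Lambda K(u).$$
Subspaces belonging to cells at distance at least 4 are $K$-orthogonal, so the subspaces fall into 64 orthogonal families. These are the two hypotheses of the standard additive Schwarz estimate [21, Ch. 2], which gives
$$\Lambda^{-1}K^{-1}\le Y\le128\,K^{-1}.$$
With $\tau=1/128$ and $p=\Lambda$, the symmetric matrix $Z=\sum_{i<p}(I-\tau YK)^i\tau Y$ therefore satisfies
$$(1-N^{-C})K^{-1}\le Z\le K^{-1},$$
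where this $C$ can be prescribed. By (6), $B^TK^{-1}B\le G\le N^CQ$. We can thus choose $p$ so that
$$\|Q^{-1/2}B^T(K^{-1}-Z)r\|_2\le\|K^{-1/2}r\|_2\quad\text{for all }r .$$
By the triangle inequality, replacing $K^{-1}$ by $Z$ changes the right side of (7) by at most a constant factor.

Let $P_\ell$ be the approximate inverse of $A_\ell$ given by (A). Restoring the level indices, define
$$P_j=Z_j+Z_jB_jP_{j+1}B_j^TZ_j,\qquad j=\ell-1,\dots,0 .$$
By induction, $P_j\approx A_j^{-1}$. The one-step iteration
$$u^{(i+1)}=u^{(i)}-\tau_0P_0(A_0u^{(i)}-f),\qquad u^{(0)}=0, \tag{8}$$
with a suitable $\tau_0=1/\Lambda$, reduces the energy norm of the error by a factor $1-1/\Lambda$ per step. Since $A_0$ has condition number at most $N^C$, it reaches accuracy $N^{-b}$ in $\Lambda$ steps.

## 4. AUXILIARY NODES FOR THE ELLIPTIC PROBLEM

We now satisfy conditions i)–iii) in such a way that
$$s_j\le\Lambda\min(\mu,H_j^3),\qquad j=0,\dots,\ell. \tag{9}$$

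If $\chi>n^2$, this is easy. Let $\varphi_c$ be the indicator function of $c$. Give every end point $x$ of an edge leaving $c$ a hub with $\gamma_h=(x)$. Its conductance is 1 plus the weight of all such edges at $x$. Then $R_c=0$ and $\Gamma_c\le D_c$. These nodes lie near the surface of $c$, so we may take $\nu=CM^2s_j$ and $g_*=CM^2(s_j+W_j)$. By (5), $s_j\le\Lambda H_j^2$, which gives (9).

For the rest of this section let $\chi\le n^2$. We carry three further statements through the induction:

- Every $j$-cell contains a node.
- $W_j\le\Lambda\chi H_j$.
- There is a number $\omega_j=H_j/\Lambda$ such that, whenever $x$ lies in a $j$-cell $p$ and $y$ lies in $p[1]$,
$$\omega_j(u_x-u_y)^2\le A_j^{p[4]}(u). \tag{10}$$

For $j=0$, the points $x,y$ are joined by at most three lattice edges. Each of these either has weight at least 1 or has ground weight at least 1 at both ends. So (10) holds.

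### The capacity of a curve

Fix a $(j+1)$-cell $c$, and write $E=A_j^{c[2]}$. Let $\operatorname{dist}(x)$ be the distance of the node $x$ from $c$, counted in $j$-cells. A *chain* of $c$ is a sequence $\gamma=(x_1,\dots,x_{M/8})$ with
$$4(t-1)<\operatorname{dist}(x_t)\le4t.$$
Chains exist, since $c$ has a neighbour and no cell is empty.

Designate one node in every $j$-cell $p$. Let $v(p)$ be the value of $u$ there, and let $m_c$ be the mean of $v$ over $c$. We claim that, with $\theta=M\omega_j/(C\log^2M)$,
$$\theta\,\langle(u-m_c)^2\rangle_\gamma\le E(u),\qquad\theta\,(m_c-m_{c'})^2\le E(u) \tag{11}$$
for every chain $\gamma$ of $c$ and every $(j+1)$-cell $c'\subset c[1]$.

For a box $U$ of $j$-cells, let $\mathcal D_U$ be the sum of $(v(p)-v(p'))^2$ over pairs in $U$ that share a face. By (10) and bounded overlap,
$$\omega_j\mathcal D_{c[1]}\le CE(u).$$
The Poincaré inequality on $c[1]$ gives $(m_c-m_{c'})^2\le CM^{-1}\mathcal D_{c[1]}$. This proves the second inequality in (11).

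Let $p_t$ be the cell of $x_t$. Consider the dyadic cubes $p_t=U_0\subset U_1\subset\dots\subset U_{\log_2M}$, where $U_i$ has side $2^i$ and the last cube is a $(j+1)$-cell in $c[1]$. By the Poincaré inequality, the means of $v$ over $U_{i-1}$ and $U_i$ have squared difference at most
$$C\,2^{-3i}\,2^{2i}\,\mathcal D_{U_i}=C\,2^{-i}\mathcal D_{U_i}.$$
A cube of side $2^i$ contains at most $C2^i$ nodes of the chain. These two factors cancel, and this is where the dimension three is used. Summing over $t$ and applying the Cauchy–Schwarz inequality in $i$, we get
$$\sum_t(v(p_t)-m_c)^2\le C\log^2M\;\mathcal D_{c[1]}.$$
The cells $p_t$ are distinct, so (10) also gives $\omega_j\sum_t(u_{x_t}-v(p_t))^2\le CE(u)$. This proves (11).

Fix one chain $\gamma_0$, and put $\Psi(u)=E(u)+\theta\langle u^2\rangle_{\gamma_0}$. By (11), $\theta m_c^2\le2\Psi(u)$. Hence every chain satisfies
$$\theta\operatorname{Var}_\gamma(u)\le E(u),\qquad\theta\langle u^2\rangle_\gamma\le6\Psi(u). \tag{12}$$
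Applying (10) along a path of at most $3M$ cells leading to a node of $\gamma_0$, we also get the crude bound
$$\max_{x\in c[1]}u_x^2\le\Lambda M^2\Psi(u). \tag{13}$$

### Streamlines

Let $\varphi^*$ minimize $\sum w_{xy}(\varphi_x-\varphi_y)^2$ subject to $\varphi=1$ in $c$ and $\varphi=0$ where $\operatorname{dist}>M/2$. Call the remaining nodes free. On components consisting only of free nodes we take the value 0. The trial function $(1-2\operatorname{dist}/M)_+$ shows that the minimum is at most
$$CM^3W_jM^{-2}=CMW_j.$$

Using (A) and $C\log N$ iterations, we compute an approximation $\varphi$ with the same boundary values and with error energy at most $N^{-C}$. We then truncate it to $[0,1]$. This does not increase its energy, and hence does not increase its error energy. We take $\varphi_c=\varphi$.

Send the current $w_{xy}|\varphi_x-\varphi_y|$ along every edge, in the direction of decreasing $\varphi$. This flow has no cycles. The current of $\varphi^*$ is conserved at free nodes. By the Cauchy–Schwarz inequality, the absolute values of the net currents of $\varphi$ at free nodes therefore sum to at most $N^{-2}$, if the error energy is chosen small enough.

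Decompose the flow into at most $CM^3s_j$ paths $\pi$ from nodes of net outflow to nodes of net inflow, with currents $F_\pi>0$. Call a path *complete* if it starts in $c$ and ends where $\operatorname{dist}>M/2$. Every other path starts or ends at a free node, so these carry at most $N^{-2}$ in all. Since $\varphi$ drops by 1 along a complete path,
$$\sum_{\pi\text{ complete}}F_\pi\le\sum_{xy}w_{xy}(\varphi_x-\varphi_y)^2\le CMW_j. \tag{14}$$

Along any path $\varphi$ drops by at most 1, so
$$(\operatorname{osc}_\pi u)^2\le\sum_{xy\in\pi}\frac{(u_x-u_y)^2}{|\varphi_x-\varphi_y|}.$$
The currents $F_\pi$ through an edge add up to $w_{xy}|\varphi_x-\varphi_y|$. It follows that
$$\sum_\pi F_\pi(\operatorname{osc}_\pi u)^2\le E(u),\qquad\Gamma_c(u)\le2\sum_\pi F_\pi\max_\pi u^2. \tag{15}$$

On a complete path, let $x_t$ be the first node with $\operatorname{dist}>4(t-1)$. Since edges have length at most 4, these nodes form a chain $\gamma(\pi)$. We have $\max_\pi u^2\le2\langle u^2\rangle_{\gamma(\pi)}+2(\operatorname{osc}_\pi u)^2$. Using (13) for the incomplete paths, we obtain from (15)
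$$\sum_{\pi\text{ complete}}F_\pi\operatorname{Var}_{\gamma(\pi)}(u)\le E(u),\qquad\Gamma_c(u)\le4\sum_{\pi\text{ complete}}F_\pi\langle u^2\rangle_{\gamma(\pi)}+\Lambda\Psi(u). \tag{16}$$

### Selection of the hubs

The hubs of $c$ are chosen as follows.

1. The chain $\gamma_0$ receives a hub of conductance $\theta$.
2. Every complete path with $F_\pi\ge\theta$ receives a hub on $\gamma(\pi)$ of conductance $F_\pi$.
3. Every other complete path receives, independently and with probability $F_\pi/\theta$, a hub on $\gamma(\pi)$ of conductance $\theta$.

The expected conductance attached to a complete path is $F_\pi$. By (12), each random term of $R_c$ is at most $E$, and each random term of $D_c$ is at most $6\Psi$. Result (C) and (16) give
$$R_c\le\Lambda E,\qquad\Gamma_c\le8D_c+\Lambda\Psi .$$
Since $\Psi\le E+D_c$, these are conditions i) and ii).

By (14), the expected number of hubs is at most
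$$1+\frac{CMW_j}{\theta}\le\Lambda\frac{W_j}{\omega_j}\le\Lambda\chi .$$
By the scalar case of (C), the actual number is also at most $\Lambda\chi$. It exceeds the number of paths by at most one. Since $\theta=H_{j+1}/\Lambda$, condition iii) holds with
$$\nu=\Lambda\min(\chi,H_{j+1}^3),\qquad g_*=CMW_j+\theta\nu\le\Lambda\chi H_{j+1}.$$
By (5), the bounds on $s_{j+1}$ and $W_{j+1}$ follow. Rule 1 ensures that no cell is empty.

It remains to verify (10) on the new level. Let $h$ be a hub of $c$, and let $h'$ be a hub of $c'\subset c[1]$. Since $g_h\ge\theta$, (11) gives
$$\theta(z_h-m_c)^2\le2J_c(u,z)+2A_j^{c[2]}(u),$$
and likewise for $h'$. Combine these with the bound for $m_c-m_{c'}$ in (11), and minimize over $u$. The result is
$$\theta(z_h-z_{h'})^2\le CQ_c(z)\le CA_{j+1}^{c[4]}(z).$$
This is (10) with $\omega_{j+1}=\theta/C$, and the induction is complete.

The paths may be long, so we do not list them. We use flow decomposition by the dynamic trees of Sleator and Tarjan [22]. Each node points along one outgoing edge that still carries current. When the pointers lead from a source to a sink, the bottleneck current is subtracted and the exhausted edges are cut. For $m$ edges this costs $O(m\log m)$ operations. The path being removed is held in a search tree. If that tree also keeps subtree maxima of $\operatorname{dist}$, each $x_t$ is found in amortized time $O(\log m)$. All chains are thus obtained in $\Lambda M^4s_j$ operations.

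## 5. ITERATION WITHOUT STORED VECTORS

We now carry out (8) without storing either the networks or the iterates in full.

Consider first the matrices. The hubs of a $(j+1)$-cell $c$, the network $\tilde Q_c$ and the operator $Y_c$ are determined by the part of $A_j$ in $c[4]$. They are found from it with $\Lambda M^4s_j$ operations and storage. For $j=0$, this part is read from the data. For $j>0$, it is assembled from the networks $\tilde Q_p$ of $CM^3$ $j$-cells $p$, which we generate recursively, one after another. The work $\sigma_j$ for one cell therefore satisfies
$$\sigma_j\le CM^3\sigma_{j-1}+\Lambda M^4s_j,\qquad\sigma_{-1}=0 .$$
By (9),
$$\sigma_j\le\Lambda MH_{j+1}^3, \tag{17}$$
and the storage is $\Lambda M^4\mu$. The same bounds hold for $P_\ell$, the whole cube being the only $(\ell+1)$-cell.

A regenerated matrix must be the same each time. For each level and each of the randomized tasks, we draw one string of $\Lambda M^4\mu$ random numbers and keep it. The tasks are the construction of the cut-off, of the hubs, of $\tilde Q_c$, and of $Y_c$ or $P_\ell$. The same string is used in every cell, with nodes and edges presented in a fixed order.

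The input of a task depends only on the strings of earlier tasks. Each cell therefore has the failure probability stated in (A)–(C), and no independence between cells is needed. There are at most $CN$ distinct tasks, so all succeed with probability at least $1-1/N$. A run that exceeds its allowance of work or storage is stopped.

Consider next the vectors. Written out, iteration (8) is a sequence of $t_*=\Lambda$ vector steps with results $y^1,\dots,y^{t_*}$. A step of *stage* $j$ is one of the following:

- a linear combination of two vectors on $V_j$;
- for $j<\ell$, a multiplication by $K_j$, $Y_j$, $B_j$ or $B_j^T$;
- for $j=0$, the reading of $f$ or a multiplication by $A_0$;
- for $j=\ell$, a multiplication by $P_\ell$.

Its arguments are earlier results of stages $j-1$, $j$ or $j+1$. Its result in a $(j+1)$-cell $c$ depends only on their values in $c[2]$.

We define a procedure $\mathrm{Run}(j,t,c)$ for a $(j+1)$-cell $c$. It computes $y^s$ on $c[2(t-s)]$ for all steps $s\le t$ of stage $j$. It presupposes that those results $y^s$, $s<t$, of stage $j+1$ which are vectors on $V_{j+1}$ are stored on $c[2(t-s)]$.

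The procedure takes the steps $s$ of stage $j$ in order, and for each of them the cells $c'\subset c[2(t-s)]$ one at a time. It regenerates the matrices near $c'$, performs the step, and stores the result. An argument $y^{s'}$, $s'<s$, is wanted on
$$c'[2]\subset c[2(t-s')].$$
If it is of stage $j$ or $j+1$, it is in storage. If it is of stage $j-1$, we obtain it by calling $\mathrm{Run}(j-1,s',p)$ for each $j$-cell $p\subset c'[2]$, releasing the working space after each call. These calls are admissible, because for $s''<s'$,
$$p[2(s'-s'')]\subset c[2(t-s'')].$$

The work $e_j$ of the procedure satisfies
$$e_j\le Ct_*^4\,(M^3e_{j-1}+\Lambda MH_{j+1}^3)$$
by (17). Hence $e_j\le\Lambda MH_{j+1}^3$. Only a bounded number of calls are active at once, and each holds at most $\Lambda M^4\mu$ numbers.

To produce the solution, we traverse the tree of cells depth first, starting with the whole cube. On entering a $(j+1)$-cell $c$, we execute $\mathrm{Run}(j,t_*+1,c)$ and keep its results until we leave $c$. These results are what the calls for its subcells presuppose. In each 1-cell we write out $y^{t_*}$.

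The total work is $\Lambda MN$, and the storage is $\Lambda M^4\mu$. Since $M^4\le CN^{2\delta/3}$, Theorem 1 follows. ∎

## 6. A PROBLEM WITH DISCONTINUOUS COEFFICIENTS

We now construct the matrix for Theorem 2. The notation of Sections 3–5 is no longer in force. Fix an integer $L\ge3$ with $(L-2)/(L+4)\ge1-\delta$, and put $\eta=1/(32L+16)$. Constants $c,C$ depend only on $L$. Let $d\ge6$ be a large integer, and put $m=d^L$.

There are permutations $\sigma_1,\dots,\sigma_d$ of $\{1,\dots,m\}$ such that
$$\Big|\bigcup_a\sigma_a(X)\Big|\ge(1-\eta)\,d\,|X|\qquad\text{whenever }|X|\le m/d^2. \tag{18}$$
To see this, choose them at random and expose the $dx$ images of a set of size $x$ one by one. Each repeats an earlier image with conditional probability at most $dx/(m-x)\le2/d$. So (18) fails with probability at most
$$\sum_{x\ge1}\big[d^L\,2^d\,(2/d)^{\eta d}\big]^x,$$
which is less than 1 for large $d$.

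### The wiring

Let $\rho=\lceil\sqrt{md}\,\rceil$. In a horizontal lattice plane, call the points $(2a,2a')$, $0\le a,a'<\rho$, *ports*. Any permutation of the ports can be realized by disjoint lattice paths that rise through the height $3\rho+3$.

Indeed, by König's edge-colouring theorem the permutation is a product of three, acting within rows, within columns, and within rows. A permutation $\pi$ of the row at ordinate $y$ is realized by giving wire $a$ the successive corners
$$(2a,y,0),\quad(2a,y,a+1),\quad(2a,y+1,a+1),\quad(2\pi(a)+1,y+1,a+1),$$
$$(2\pi(a)+1,y,a+1),\quad(2\pi(a)+1,y,\rho+1),\quad(2\pi(a),y,\rho+1).$$
These wires are disjoint. Columns are treated in the same way.

Run a serpentine lattice path through the ports. Cut from it $m$ disjoint pieces, each containing $d$ consecutive ports, and let $(p,a)$ be port $a$ of piece $p$. Place a copy of this arrangement at each of the heights $t(3\rho+4)$, $t=0,\dots,L$. For $t<L$, lead a wire from port $(p,a)$ of layer $t$ to the point just below port $(\sigma_a(p),a)$ of layer $t+1$. The remaining vertical edge is called a *link*.

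A piece together with its outgoing wires is a tree, which we call a *conductor*. It has at most $V=20d\rho$ points, and at least $d\rho$ points if its layer is below $L$. We choose the coefficients as follows:

- $g_t=V\eta^{-t}$ on the links between layers $t-1$ and $t$;
- $\chi_0=3dVg_L/\eta$ on the edges of the conductors;
- $1$ on all other edges.

The whole arrangement is called a *tile*. It fits in a cube of side $C\rho$, and $\chi_0\le Cd^{L+4}$.

Take $d$ as large as possible subject to $Cd^{L+4}\le\mu$, with $C$ large enough that $\chi_0\le\mu$ and a tile fits in the mesh. Place $\tau\ge cN/\rho^3$ disjoint tiles in the mesh. This defines $A$. If $d$ is too small for the estimates of this section and the next, then $\mu$ is bounded and Theorem 2(a) follows from $T\ge N$.

### Submatrices of the inverse

Mark one point in each of the $m$ conductors of layer 0 of a tile. We prove the following statement.

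**(R)** *Let $k=d^{L-1-i}$, where $1\le i\le L-1$. Let $I$ be a set of $k$ marked points of one tile, and let $Z$ be a set of at most $\eta m\rho$ points of that tile. Then there are a set $I'\subset I$ and a set $J$ of points of the tile outside $Z$, with $|I'|=|J|\ge k/2$, such that*
$$\max_{x\in I'}|(A^{-1}f)_x|\ge\frac{\|f\|_\infty}{24n^4}\qquad\text{for all }f\text{ supported in }J. \tag{19}$$

From each point of $I$ there are $d^i$ *routes* to layer $i$, obtained by following successive links. This makes $m/d$ routes in all. By (18), applied $i$ times, they end in at least $(1-L\eta)m/d$ different conductors. Hence at most $2L\eta m/d$ routes share their last conductor with another route. Also, at most $\eta m/d$ conductors of layer $i$ are contained in $Z$.

Call a route *good* if its last conductor is neither shared nor contained in $Z$. The proportion of other routes is at most $(2L+1)\eta=1/16$. Let $I'$ consist of the points of $I$ for which at least $7/8$ of the routes are good. Then $|I'|\ge k/2$.

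Choose a point outside $Z$ in the last conductor of each good route. Let $J_0$ be the set of these points, and let $J_x\subset J_0$ consist of those belonging to routes from $x$. The sets $J_x$ are disjoint. For $x\in I'$, define $v^x$ by
$$v^x=1\ \text{on }J_x,\qquad v^x=0\ \text{on }J_0\setminus J_x,\qquad Av^x=0\ \text{outside }J_0 .$$
By the maximum principle, $v^x\ge0$ and $\sum_xv^x\le1$. We claim that
$$v^x(x)\ge3/4. \tag{20}$$

Write $v=v^x$. At the points of a conductor, the edges not belonging to its tree have total weight at most $6V+2dg_L\le3dg_L$. A conductor contains at most one point of $J_0$. Given a tree edge, sum the equations $Av=0$ over a side of it that contains no such point. This shows that the edge carries a current of at most $3dg_L$. Consequently $v$ varies by at most $3dg_LV/\chi_0=\eta$ on each conductor.

Now sum the equations over a whole conductor of layer $t<i$. The mean difference of $v$ across its $d$ outgoing links has absolute value at most
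$$\frac{dg_t+6V}{dg_{t+1}}\le2\eta .$$
Fix a reference point in each conductor, using the marked points in layer 0. The value of $v$ at a reference point of layer $t<i$ is then within $4\eta$ of its mean over the reference points of the $d$ succeeding conductors, counted with multiplicity. At the end of a good route from $x$ we have $v\ge1-\eta$. Therefore
$$v(x)\ge\tfrac78(1-\eta)-4L\eta\ge\tfrac34,$$
which is (20).

The matrix $[v^{x'}(x)]_{x,x'\in I'}$ thus has diagonal entries at least $3/4$ and off-diagonal row sums at most $1/4$. Any vector $y$ on $I'$ is therefore the restriction of a combination $v$ of the $v^{x'}$ with $\|v\|_\infty\le2\|y\|_\infty$. The vector $Av$ is supported in $J_0$, and
$$\|Av\|_1\le24m\chi_0\|y\|_\infty\le24n^4\|y\|_\infty .$$
In particular, the submatrix $A^{-1}[I',J_0]$ has full row rank.

Choose $J\subset J_0$ to maximize $|\det A^{-1}[I',J]|$. By Cramer's rule, every column of $A^{-1}[I',J_0]$ is a combination of the chosen columns with coefficients in $[-1,1]$. So the inverse of $A^{-1}[I',J]$ has maximum norm at most $24n^4$. This proves (R).

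## 7. LOWER BOUNDS FOR ITERATIVE AND DIRECT METHODS

Since $A\ge n^{-2}I$, a result of accuracy $N^{-3}$ satisfies
$$\|\tilde u-u\|_\infty\le n^{-9}\,n^2\,n^{3/2}<\frac1{48n^4}\qquad\text{if }\|f\|_\infty\le1. \tag{21}$$

Let $k$ be the least power of $d$ with $k\ge12S$. If $k>d^{L-2}$, then $S>d^{L-2}/12$, and $T\ge N$ gives
$$TS\ge cNd^{L-2}. \tag{22}$$
We prove (22) also for $k\le d^{L-2}$, where (R) is available.

Consider first a linear program and one tile. Cut the program into $m/k$ segments, each of which writes $k$ marked components of the tile. Suppose that a segment writes the set $I$ and reads a set $Z$ of at most $\eta m\rho$ components in the tile. Take $I'$ and $J$ from (R).

Since $|J|>S$, there is an $f$ supported in $J$, with $\|f\|_\infty=1$, for which all registers are zero when the segment begins. The segment reads only zeros, so it writes zeros on $I'$. This contradicts (19) and (21). Summing over segments and tiles, we obtain
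$$T\ge c\,\tau\,\frac mk\,m\rho. \tag{23}$$

Consider next a bit program. We may assume $T\le N^2$, since (22) is otherwise clear. Choose $f$ uniformly in $\{0,1\}^N$, and choose a tile at random. With probability at least $1/4$, the program is accurate and reads in that tile at most $4T/\tau$ times. Fix the tile, the random choices of the program, and the values of $f$ outside the tile, so that this probability remains at least $1/4$.

Cut each run into segments containing $r=\lfloor\eta m\rho\rfloor$ readings in the tile, the last possibly fewer. Suppose that $4T/\tau\le(m/k)r$. Then each of the runs just described has at most $m/k$ segments, and one of them writes at least $k$ marked components within the tolerance (21).

A segment is started by a state and a time, for which there are at most $2^SN^2\le2^{3S}$ possibilities. Fix one possibility, and run the segment on a uniformly random $f$ in the tile. Condition on what it reads. This determines what it writes, while the unread components remain independent and uniform.

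If the segment writes at least $k$ marked components, apply (R) to the first $k$, and condition further on all components of $f$ outside $J$. By (19) and (21), at most one assignment on $J$ is compatible with the written values. They are therefore correct with probability at most $2^{-k/2}$. Summing over the starting possibilities gives
$$\tfrac14\le2^{3S-k/2}\le2^{-3S},$$
which is false. Hence (23) holds for bit programs as well.

Finally, $\tau\ge cN/\rho^3$, $\rho^2\le4md$ and $k\le12dS$. So (23) gives $TS\ge cNm/d^2$, which is (22). Since
$$d^{L-2}\ge c\,\mu^{(L-2)/(L+4)}\ge c\,\mu^{1-\delta},$$
Theorem 2(a) is proved.

For part (b), we may assume that $n$ is large. Carry out the construction of Section 6 with $\mu=n^2$. Every minor of $A^{-1}$ is a rational function of the coefficients $a_{xy}$. The finitely many minors supplied by (R) are non-zero for the constructed coefficients. They are therefore all non-zero for almost every choice of coefficients in $[1,\chi]$, however close $\chi$ is to 1. For an exact linear program, the proof of (23) uses only that these minors are non-zero. Thus
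$$TS\ge cN\,n^{2(1-\delta)}\ge cN^{5/3-\delta}.\qquad∎$$

For bounded contrast and almost all coefficients, an exact linear method with almost linear work must therefore keep essentially a whole mesh plane, whereas the iteration (8) keeps an arbitrarily small power of $N$. In the worst case this advantage of iteration decreases in proportion to the contrast, and it disappears at $\chi=h^{-2}$.

The results are asymptotic. The logarithmic factors in Theorem 1 are large, and we have neither analysed its rounding errors nor tested it numerically. We also do not claim that the product bound of Theorem 2(a) is attained when the storage is far below $\mu$.
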